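\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\En}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Loc}{\mathfrak{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Two Experts at a Time: A Local Complexity for the Value of Online Learning}
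\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a single local complexity determines the minimax regret of online prediction up to logarithmic factors, for fast and slow rates alike. The complexity is a Littlestone dimension in which each node of the tree is weighted by the stochastic regret of a game with two experts. No convexity, curvature or entropy growth condition is needed. For general predictions and outcomes we require only a one-round nondegeneracy property of the loss. For proper losses on binary outcomes we find the exact condition: the characterization holds for all classes if and only if it holds for point functions. In particular, we obtain a combinatorial formula for the minimax regret of \emph{every} class under the logarithmic loss. All upper bounds come from one admissible relaxation, a nested soft maximum with a different temperature at each time scale.
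\end{abstract}

\section{Introduction}

Sequential Rademacher complexity describes the value of online learning with the absolute loss \citep{RST15}, but it cannot see the faster rates that other losses permit. Rakhlin, Shamir and Sridharan \citep{RSS12} proposed localization as a general remedy. They divide time into blocks, compete in each block with a smaller class, and turn the resulting bound into an algorithm by means of a relaxation. Their local complexities are upper bounds on the value. This paper asks whether some local complexity is also a lower bound, and therefore \emph{determines} the rate for a given class and a given loss.

The known answers treat particular losses or particular families of classes. For binary classification the answer is the Littlestone dimension \citep{Lit88,BPS09,ABDMNY21}. For the worst class of a given finite size it is mixability \citep{Vovk98,HKW98}. Offset complexities give optimal rates for curved losses under polynomial growth of sequential entropy \citep{RS14,RS15}. Tree dimensions characterize realizable regression \citep{AHKKV23} and the possibility of sublinear regret for general losses \citep{RaSuTe25}. The logarithmic loss shows how much is left. Its value is a Shtarkov sum \citep{Sht87,LAR24}, but sequential entropy does not determine this sum \citep{BFR20}, and bounds in terms of square-root entropy are known to match in the Donsker regime \citep{JPR25a}.

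We show that a very simple adversary is nearly optimal. It walks down a Littlestone tree. At each node it repeats one instance for $n$ rounds with i.i.d.\ outcomes, while only \emph{two} predictions compete. It then moves to the child of the winner. Let $\Loc_T(\F)$ be the regret that such an adversary guarantees. For a class $\F$ that takes $K$ values we prove that the minimax regret satisfies
\begin{equation}\label{eq:main}
\Loc_T(\F)\ \le\ \Val_T(\F)\ \le\ C\kappa\,\log^2 T\,\log(KT)\ \Loc_T(\F),
\end{equation}
where $\kappa$ depends only on the loss, the range of predictions and, in one of the two results, the horizon. Theorem~\ref{thm:balanced} proves \eqref{eq:main} for arbitrary prediction spaces. It covers metric losses, convex regression with predictions inside the label range, and all proper scoring rules away from the boundary of the simplex. Theorem~\ref{thm:proper} treats all proper losses on binary outcomes, boundary included, and there our $\kappa$ is the best possible up to the logarithms. Theorem~\ref{thm:log} deduces an unconditional formula for the logarithmic loss. To our knowledge no characterization of this kind, valid for every class, was previously available for that loss.

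Several ingredients are borrowed. Our covers are built as in \citep{BPS09,DSBS15}. Hierarchies of exponential weights appear in \citep{CL99,GG15,CGGG17}. Paying for noise with excess loss is the idea behind offset complexities \citep{RS14}. Trees that fix the value of a function, rather than bound it from one side, were used for offset lower bounds in \citep{JPR25b}. The new point is that \emph{the failure of the two-expert adversary is itself a curvature condition}, and that this condition suffices to chain over time scales with no underlying metric.

We have not optimized the logarithms, and the algorithm is not computationally efficient. Some condition on the loss is unavoidable (Remark~\ref{rem:fail}).

Section~\ref{sec:value} defines the local complexity, and Section~\ref{sec:rel} constructs the relaxation. Sections~\ref{sec:balanced}--\ref{sec:log} contain the three main theorems and examples. Proofs are in the Appendix.

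\paragraph{Notation:} $C$ denotes a universal constant that may change from line to line, and $T\ge2$ throughout. We write $\En_p$ for expectation over $y\sim p$, and $z^+,z^-$ for the positive and negative parts of $z$. A distribution on $\{0,1\}$ is identified with its mean.

\section{Value and the Local Complexity}\label{sec:value}

Let $\X$ be a set of instances, $\U$ a set of predictions, $\Y$ a finite set of outcomes, and $\ell:\U\times\Y\to[0,\infty)$ a loss. The size of $\Y$ does not enter our proofs. Write $\ell_u=\ell(u,\cdot)$. On round $t$ the learner sees $x_t$, chooses a finitely supported distribution $q_t$ on $\U$, and then sees $y_t$. For $\F\subseteq\U^\X$, the value $\Val_T(\F)$ is the infimum over strategies of the supremum of
\[
\sum_t \En_{u\sim q_t}\ell(u,y_t)-\inf_{f\in\F}\sum_t\ell(f(x_t),y_t)
\]
over sequences of length at most $T$. If each value of $\F$ is an optimal prediction for some distribution, this equals the value for length exactly $T$, since a sequence can be extended without decreasing regret.

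Until Section~\ref{sec:log}, the functions in $\F$ take at most $K$ values in total. This is a mild restriction. Rounding that moves each $\ell_{f(x)}$ by at most $1/T$ changes the value by at most $1$. For a Lipschitz loss and bounded scalar predictions we may thus take $K=O(T)$.

Define the Bayes risk $L(p)=\inf_u\En_p\ell_u$ and the excess risk $\Delta_p(u)=\En_p\ell_u-L(p)$. The \emph{two-expert regret} of $a,b\in\U$ is
\begin{equation}\label{eq:r}
r_n(a,b)=\sup_{p}\ \max_{0\le k\le n}\ \En_{y_1,\ldots,y_k\sim p}\left[kL(p)-\min_{u\in\{a,b\}}\sum_{i=1}^k\ell(u,y_i)\right].
\end{equation}
It involves only i.i.d.\ outcomes from a known distribution.

A \emph{tree} of depth $d$ assigns to each string $\epsilon_{1:t-1}\in\{\pm\}^{t-1}$, $t\le d$, an instance $x$ and two distinct predictions $a^-,a^+$. The class $\F$ \emph{shatters} the tree if for every $\epsilon\in\{\pm\}^d$ there is $f\in\F$ with $f(x)=a^{\epsilon_t}$ at the $t$-th node of the path $\epsilon$, for all $t$. Given symmetric weights $w_n(a,b)\ge0$, let
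\[
\Loc_T(\F;w)=\sup\Big\{d\cdot\min_{\text{nodes}}w_n(a^-,a^+)\ :\ nd\le T,\ \F\text{ shatters the tree of depth }d\Big\},
\]
with $\sup\emptyset=0$. The \emph{local complexity} of $\F$ is $\Loc_T(\F)=\Loc_T(\F;r)$.

\begin{proposition}\label{prop:lower}
For every loss and every class, $\Val_T(\F)\ge\Loc_T(\F)$.
\end{proposition}

The rest of the paper concerns the converse. It starts from the observation that small two-expert regret forces a Bernstein condition under every distribution.

\begin{lemma}\label{lem:two}
If $r_n(a,b)\le\gamma$ and $\norm{\ell_a-\ell_b}_\infty\le\gamma$, then for every $p$,
\[
\En_p(\ell_a-\ell_b)^2\le101\,\gamma\left(\Delta_p(a)+\Delta_p(b)+\gamma/n\right).
\]
\end{lemma}

\section{A Nested Relaxation}\label{sec:rel}

Fix weights $w$ and a number $R>\Loc_T(\F;w)$. Set
\[
J=\lfloor\log_2T\rfloor,\qquad c=2R/T,\qquad \gamma_j=2^jc\quad(0\le j\le J).
\]
Call a set $A$ of values of $\F$ a \emph{$j$-cell} if $w_{2^j}(a,b)\le\gamma_j$ for all distinct $a,b\in A$. An \emph{expert} is a rule that outputs a set of values after seeing $x_1,\ldots,x_t$.

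\begin{lemma}\label{lem:cover}
For each $j$ there is a family $\cE_j$ of at most $(KT+1)^{\lfloor T/2^j\rfloor-1}$ experts that output only $j$-cells, with the following property. For every $f\in\F$ and every $x_1,\ldots,x_T$, some expert in $\cE_j$ outputs a set containing $f(x_t)$ on every round.
\end{lemma}

We arrange these experts in a hierarchy. A node of level $j$ is a tuple in $\cE_J\times\cdots\times\cE_j$, and its children are its extensions by one expert. There is a single root, since $|\cE_J|=1$, and the leaves have level $0$. On each round, a node $v$ receives a cell $A_v$, the intersection of its parent's cell with the output of its last expert. The root's cell is the output of its expert. If a cell is empty, we replace it by a fixed singleton inside the parent's cell (any value of $\F$, for the root). Thus the cells are nonempty and nested, and a node of level $j$ carries a $j$-cell.

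Let $B\ge1$ be a universal constant, chosen in the proofs, and put $\lambda_j=6BJ\gamma_j$. For a leaf $\omega$ and a node $v$ of level $j\ge1$ define
\[
\Phi_\omega(t)=-\sum_{s\le t}\ \min_{a\in A_\omega\text{ on round }s}\ell(a,y_s),\qquad
\Phi_v(t)=\lambda_j\log\sum_{v'\text{ child of }v}e^{\Phi_{v'}(t)/\lambda_j}.
\]
Our relaxation is $\Phi_\rt(t)+8c(T-t)$. Algorithm~\ref{alg} is the meta-algorithm of \citep{RSS12} for this choice.

\begin{algorithm}[h]
\caption{Nested Localized Forecaster}\label{alg}
\begin{algorithmic}
\STATE Parameters: weights $w$ and $R>\Loc_T(\F;w)$
\FOR{$t=1$ to $T$}
\STATE Observe $x_t$ and form the cells. Let $\Psi(y)$ be the value of $\Phi_\rt(t)-\Phi_\rt(t-1)$ when $y_t=y$
\STATE Play $q_t$ that minimizes $\max_y\{\En_{u\sim q}\ell(u,y)+\Psi(y)\}$ up to an error of $c$, and observe $y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:rel}
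Suppose that on every round and after every history,
\begin{equation}\label{eq:adm}
L(p)+\En_p\Psi\le7c\qquad\text{for all }p .
\end{equation}
Then the regret of Algorithm~\ref{alg} is at most $CBR\log^2T\log(KT)$.
\end{proposition}

To check \eqref{eq:adm}, let $P_v$ be the distribution on the children of a level-$j$ node $v$ that is proportional to $e^{\Phi_{v'}(t-1)/\lambda_j}$. Given functions $G_\omega:\Y\to\mathbb{R}$ at the leaves, define
\[
M_\omega=G_\omega,\qquad M_v=\lambda_j\log\En_{v'\sim P_v}e^{M_{v'}/\lambda_j},\qquad M[G]=M_\rt .
\]
Then $\Psi=M[G]$ for $G_\omega=-\min_{a\in A_\omega}\ell_a$. The map $M$ is monotone, and it commutes with adding the same function to all leaves.

\begin{lemma}\label{lem:step}
Fix $p$ and suppose that $D_\omega:=-\En_pG_\omega\ge0$ for all leaves. Suppose also that any two leaves with a common ancestor of level $j\ge1$ satisfy
\begin{equation}\label{eq:pair}
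\norm{G_\omega-G_{\omega'}}_\infty\le B\gamma_j,\qquad
\En_p(G_\omega-G_{\omega'})^2\le B\gamma_j(D_\omega+D_{\omega'}+c).
\end{equation}
Then $\En_pM[G]\le c$.
\end{lemma}

In words, each of the $J$ levels spends a $1/J$ share of the excess risk to pay for its own noise.

\section{Balanced Losses}\label{sec:balanced}

Call the loss \emph{$\kappa$-balanced}, $\kappa\ge1$, if $\norm{\ell_a-\ell_b}_\infty\le\kappa\,r_1(a,b)$ for all values $a,b$ of $\F$. This says that no randomized prediction comes close to dominating two very different ones. It concerns a single round and places no restriction on curvature.

\begin{theorem}\label{thm:balanced}
Let $w_n(a,b)=\max\{r_n(a,b),\norm{\ell_a-\ell_b}_\infty\}$. For every loss and every class,
\[
\Val_T(\F)\le C\log^2T\,\log(KT)\ \Loc_T(\F;w).
\]
In particular, \eqref{eq:main} holds whenever the loss is $\kappa$-balanced.
\end{theorem}

The weights have a closed form up to constants. At a node with predictions $a,b$, write $\sigma_p^2=\En_p(\ell_a-\ell_b)^2$ and $\Delta_p=\Delta_p(a)+\Delta_p(b)$.

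\begin{corollary}\label{cor:explicit}
Let the loss be $\kappa$-balanced, and let $\mathfrak{B}_T$ be the supremum, over shattered trees of any depth $d\le T$, of
\[
\min_{\mathrm{nodes}}\left[d\norm{\ell_a-\ell_b}_\infty+\sup_p\min\left\{\sigma_p\sqrt{dT},\ \frac{d\,\sigma_p^2}{\Delta_p}\right\}\right],
\]
where the ratio is infinite if $\Delta_p=0$. Then $\mathfrak{B}_T/(C\kappa)\le\Val_T(\F)\le C\log^2T\log(KT)\,\mathfrak{B}_T$.
\end{corollary}

Thus a Bernstein condition along shattered trees is the only source of fast rates for these losses.

\paragraph{Example: Proper Scoring Rules}
Suppose that predictions are distributions on $\Y$, that each $u$ is optimal under $y\sim u$, and that the values of $\F$ give mass at least $\eta$ to each outcome. Taking $p=a$ in \eqref{eq:r} gives $r_1\ge\En_a(\ell_a-\ell_b)^+\ge\eta\max_y(\ell_a-\ell_b)^+$. By symmetry, the loss is $1/\eta$-balanced.

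\paragraph{Example: Metric Losses}
If $\U=\Y$ and $\ell$ is a metric, the uniform distribution on $\{a,b\}$ gives $r_1\ge\ell(a,b)/2$. Hence $\kappa=2$.

\paragraph{Example: Convex Regression}
Let $\ell(u,y)=\phi(u-y)$, with $\phi$ convex and even, $\phi(0)=0<\phi(1)$. Suppose that $\F$ takes values in $[0,1]$ and that $\Y\subset[-1,2]$ contains $a\pm1$ for each value $a$. The uniform distribution on $a\pm1$ gives $r_1\ge|a-b|\phi(1)/2$. So $\kappa$ is at most $2/\phi(1)$ times the Lipschitz constant of $\phi$ on $[-2,2]$.

\paragraph{Example: A Loss with a Kink}
Let $\Y=\{0,1\}$, and add to the square loss the zero-one loss of the prediction thresholded at $1/2$. This loss is proper. Let $\F$ have values $\frac12\pm\eta$, $\eta\le\frac14$, and Littlestone dimension $d\le T$. Here $\sigma_p$ is of constant order and $\min_p\Delta_p=2\eta^2$. The value is therefore $\min\{\sqrt{dT},d/\eta^2\}$ up to logarithms. It \emph{decreases} as the predictions move apart, which is why our cells are not balls of a metric.

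\section{Proper Losses on Binary Outcomes}\label{sec:proper}

Balance typically fails near the boundary, where one outcome is rare. We now treat the boundary for $\Y=\{0,1\}$. Let $(0,1)\subseteq\U\subseteq[0,1]$, and let $\ell$ be \emph{proper}: $\En_u\ell_u=L(u)$ for $u\in\U$. No smoothness is assumed. Define
\[
\Gamma_q(a,b)=L(q)-\En_q\min\{\ell_a,\ell_b\},\qquad
s_n(a,b)=\sup_{q\in[0,1]}\frac{\Gamma_q(a,b)}{\min\{q,1-q\}+1/n}.
\]
Let $\kappa_T$ be the least $\kappa\ge1$ such that $s_n(a,b)\le\kappa\,r_n(a,b)$ for all $n\le T$ and all $a\ne b$.

\begin{theorem}\label{thm:proper}
Let $w_n=\max\{r_n,s_n\}$. For every proper loss and every class,
\[
\Val_T(\F)\le C\log^2T\,\log(KT)\ \Loc_T(\F;w).
\]
In particular, \eqref{eq:main} holds with $\kappa=\kappa_T$.
\end{theorem}

The difficulty is that two predictions in the same cell may now have very different losses, so Lemma~\ref{lem:two} does not apply to them. The proof projects the Bayes prediction onto the nested cells. It then truncates the loss of each step in this chain at the scale of that step, keeping enough excess risk to pay for all coarser levels.

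The factor $\kappa_T$ is necessary. Let $\cP_n(a,b)$ be the class of \emph{point functions} on $\{1,\ldots,n\}$, those that equal $a$ except for at most one instance, where they equal $b$.

\begin{proposition}\label{prop:point}
If $\kappa\ge1$ and $\Val_n(\cP_n(a,b))\le\kappa\,\Loc_n(\cP_n(a,b))$ for all $n\le T$ and $a\neq b$, then $\kappa_T\le\kappa$.
\end{proposition}

Consequently, the local complexity determines the value of all classes up to powers of $\log(KT)$ \emph{if and only if} it does so for point functions.

\paragraph{Example: Square Loss}
Let $\ell(u,y)=(u-y)^2$, $\alpha=b-a>0$ and, by symmetry, $m=(a+b)/2\le1/2$. Bounding $L(q)$ by $\En_q\ell_a$ or $\En_q\ell_b$ gives $\Gamma_q\le\min\{2\alpha q,\,2\alpha m(1-q)\}$. Hence $s_n\le2\alpha\min\{1,nm\}$. Now take $p=m$ and $k=\min\{n,\lceil1/(4m)\rceil\}$ in \eqref{eq:r}, and let $S$ be the number of ones. Since $(1-m)^k\ge1/2$ and $\alpha\le2m$,
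\[
r_n\ge\alpha\En|S-km|-k\alpha^2/4\ge2\alpha km(1-m)^k-k\alpha m/2\ge k\alpha m/2 .
\]
So $\kappa_T\le16$ on the whole interval $[0,1]$.

\begin{remark}\label{rem:fail}
Let $T\ge8$ and $\theta=1/T$. Let $(\ell(u,0),\ell(u,1))$ equal $(0,1)$ for $u<\theta$, $(1,0)$ for $u>1-\theta$, and $(\theta,\theta)$ otherwise. This proper loss has $\kappa_T\ge T/4$, so \eqref{eq:main} cannot hold with a universal $\kappa$.
\end{remark}

\section{The Logarithmic Loss}\label{sec:log}

Let $\ell(u,1)=-\log u$ and $\ell(u,0)=-\log(1-u)$, and let $\F\subseteq[0,1]^\X$ be arbitrary. For this loss the result can be stated with ordinary one-sided shattering. Let $\mathrm{fat}(\alpha,\beta)$ be the largest depth of a tree with two properties. First, at each node the predictions $a<b$ in $[0,1]$ satisfy
\[
b-a\ge\alpha,\qquad \frac{b-a}{\sqrt{\min\{a+b,\,2-a-b\}}}\ge\beta .
\]
Second, for every path there is $f\in\F$ with $f(x)\le a$ at each left turn and $f(x)\ge b$ at each right turn. The second gap above is the Hellinger distance, up to constants.

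\begin{theorem}\label{thm:log}
For every $\F\subseteq[0,1]^\X$, let
\[
\mathfrak{S}_T=\sup_{\alpha,\beta>0}\ \min\left\{\mathrm{fat}(\alpha,\beta),\ \ \beta\sqrt{T\,\mathrm{fat}(\alpha,\beta)},\ \ \alpha T\right\}.
\]
Then $\mathfrak{S}_T/C\le\Val_T(\F)\le C(1+\mathfrak{S}_T\log^4T)$.
\end{theorem}

Two gaps must therefore be recorded at the same node. The Hellinger gap governs blocks long enough for both outcomes to appear, and the absolute gap governs shorter ones. Some logarithmic factor is needed: $\cP_T(0,1)$ has $\mathfrak{S}_T=1$ and value $\log(T+1)$.

\paragraph{Example: Lipschitz Functions}
Lipschitz functions on $[0,1]^k$ shatter trees of depth about $\alpha^{-k}$ at gap $\alpha$. If the range is $[0,1]$, we may take $a=0$ and $\beta=\sqrt\alpha$. The formula then gives the rate $T^{k/(k+1)}$ of \citep{BFR20}. If the range is $[\frac14,\frac34]$, the two gaps are comparable, and it gives $T^{k/(k+2)}$ for $k\le2$ and $T^{1-1/k}$ for $k\ge2$. All three rates are up to logarithms.

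\appendix
\section{PROOFS}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Take a shattered tree of depth $d$ with $nd\le T$ and $r_n>\gamma$ at all nodes. At the current node, choose $p$ and $k\le n$ for which the expectation in \eqref{eq:r} exceeds $\gamma$. Present the node's instance $k$ times with i.i.d.\ outcomes from $p$, and move to the child whose prediction had the smaller loss. The learner's expected loss in this block is at least $kL(p)$. Some $f\in\F$ agrees with all the winners along the final path, so the expected regret is at least $d\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:two}}]
Let $Z=\ell_a-\ell_b$ and $\Delta=\Delta_p(a)+\Delta_p(b)\ge|\En_p Z|$. The claim is trivial if $\Delta\ge\gamma$. Otherwise put $k=\min\{n,\lfloor\gamma/\Delta\rfloor\}$, so that $k\Delta\le\gamma$ and $1/k\le1/n+2\Delta/\gamma$. Let $S$ be the sum of $k$ independent copies of $Z$. The expectation in \eqref{eq:r} equals $(\En|S|-k\Delta)/2$. Hence $\En|S|\le3\gamma$, and $\bar S=S-\En S$ has $\En|\bar S|\le4\gamma$.

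Let $v=\En\bar S^2=k\Var Z$. Since $|Z-\En Z|\le2\gamma$, we have $\En\bar S^4\le3v^2+4\gamma^2v$. By H\"older's inequality,
\[
v^3\le(\En|\bar S|)^2\,\En\bar S^4\le16\gamma^2(3v^2+4\gamma^2v),
\]
so $v\le50\gamma^2$. Thus $\Var Z\le50\gamma^2/n+100\gamma\Delta$. Finally, $(\En Z)^2\le\gamma\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cover}}]
Call distinct values $a,b$ \emph{far} if $w_{2^j}(a,b)>\gamma_j$. For $\G\subseteq\F$, let $\dim\G$ be the largest depth of a tree that is shattered by $\G$ and has a far pair at every node, with $\dim\emptyset=-1$. Let $d=\lfloor T/2^j\rfloor$. Since $d\gamma_j\ge R>\Loc_T(\F;w)$, we have $\dim\F\le d-1$.

Write $\G_{x,a}=\{f\in\G:f(x)=a\}$. For nonempty $\G$, the set $A(\G,x)=\{a:\dim\G_{x,a}=\dim\G\}$ is a $j$-cell, because a far pair in it would be the root of a deeper tree. Put $A(\emptyset,x)=\emptyset$.

An expert is specified by at most $d-1$ pairs $(t,a)$ with distinct times. It starts with $\G=\F$. On a listed round it outputs $\{a\}$ and replaces $\G$ by $\G_{x_t,a}$. On other rounds it outputs $A(\G,x_t)$. There are at most $(KT+1)^{d-1}$ experts. Given $f$ and the instances, list $(t,f(x_t))$ whenever $f(x_t)\notin A(\G,x_t)$. Each listed round lowers $\dim\G$ and keeps $f\in\G$, so at most $d-1$ rounds are listed.
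\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rel}}]
Since $\Y$ is finite, the minimax theorem gives
\[
\inf_q\max_y\{\En_{u\sim q}\ell(u,y)+\Psi(y)\}=\sup_p\{L(p)+\En_p\Psi\}\le7c .
\]
So the learner's loss after $t$ rounds is at most $\Phi_\rt(0)-\Phi_\rt(t)+8ct$. By Lemma~\ref{lem:cover}, for each $f$ there is a leaf whose cell contains $f(x_s)$ on every round. Hence $\Phi_\rt(t)\ge-\sum_{s\le t}\ell(f(x_s),y_s)$. The regret is therefore at most
\[
\Phi_\rt(0)+8cT=\sum_{j=1}^J\lambda_j\log|\cE_{j-1}|+8cT\le\left(24BJ^2\log(KT+1)+16\right)R. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
Fix $y$. Let $\nu_v$ be the law of the leaf reached from $v$ by descending according to the distributions $P$. Let $m_v=\En_{\nu_v}G_\omega$ and $S_v=M_v-m_v$, which is nonnegative by Jensen's inequality.

Take $v$ of level $j$ and $v'\sim P_v$. All the numbers $M_{v'}$ and $m_{v'}$ lie between the least and greatest $G_\omega$ below $v$, an interval of length at most $B\gamma_j\le\lambda_j$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $M_v\le\En M_{v'}+\Var(M_{v'})/\lambda_j$. Moreover,
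\[
\Var(M_{v'})\le2\Var(m_{v'})+2\En S_{v'}^2\le2\Var_{\nu_v}(G_\omega)+2B\gamma_j\En S_{v'} .
\]
Therefore $S_v\le(1+\frac1{3J})\En S_{v'}+2\Var_{\nu_v}(G_\omega)/\lambda_j$. Unrolling this from the root gives
\[
S_\rt\le2\sum_{j=1}^J\frac{1}{\lambda_j}\En(G_{\omega_j}-G_{\omega_j'})^2,
\]
where $\omega_j,\omega_j'$ descend together to level $j$ and independently afterwards. Each has law $\nu_\rt$, and their joint law does not depend on $y$. Let $D=\En_{\nu_\rt}D_\omega\ge0$. Averaging over $y$ and applying \eqref{eq:pair}, we get $\En_pS_\rt\le(2D+c)/3$. Hence $\En_pM[G]\le-D+(2D+c)/3\le c$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:balanced}}]
Fix a round and $p$. For each leaf choose $a_\omega\in A_\omega$, and put $G_\omega=L(p)-\ell_{a_\omega}$, so that $D_\omega=\Delta_p(a_\omega)$. Losses within a $0$-cell differ by at most $c$. Thus $L(p)+\Psi\le M[G]+c$. If two leaves have a common ancestor of level $j$, their chosen predictions lie in one $j$-cell. Lemma~\ref{lem:two} with $n=2^j$ and $\gamma=\gamma_j$ then gives \eqref{eq:pair} with $B=101$. Lemma~\ref{lem:step} yields \eqref{eq:adm}. Apply Proposition~\ref{prop:rel} and let $R\downarrow\Loc_T(\F;w)$. For a balanced loss, $w_n\le\kappa r_n$.
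\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:explicit}}]
Let $\chi_n=\sup_p\min\{\sigma_p\sqrt n,\sigma_p^2/\Delta_p\}$. Lemma~\ref{lem:two} with $\gamma=w_n$ gives $\chi_n\le Cw_n$.

Conversely, fix $p$ and $1\le k\le n$, and suppose $\delta=\Delta_p(b)-\Delta_p(a)\ge0$. With $S$ as in the proof of Lemma~\ref{lem:two}, the expectation in \eqref{eq:r} is $e=\En S^+-k\Delta_p(a)$. Since $\En S=-k\delta\le0$, we have $\En S^+\le\sigma_p\sqrt k/2$. This gives $e\le\sigma_p\sqrt n$ and $e\Delta_p(a)\le\sigma_p^2/16$. The inequality $(z-h)^+\le z^2/(4h)$ for $h>0$ gives $e\delta\le\sigma_p^2/4$. As $\Delta_p=2\Delta_p(a)+\delta$, it follows that $r_n\le\chi_n$.

So $w_n$ and $\norm{\ell_a-\ell_b}_\infty+\chi_n$ agree up to constants. Taking $n=\lfloor T/d\rfloor$ shows the same for $\Loc_T(\F;w)$ and $\mathfrak{B}_T$. Proposition~\ref{prop:lower} and Theorem~\ref{thm:balanced} finish the proof.
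\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:proper}}]
By Proposition~\ref{prop:rel} it suffices to verify \eqref{eq:adm} with a universal $B$. The function $L$ is concave and upper semicontinuous, hence continuous on $[0,1]$. By this and by symmetry we may assume $0<p\le1/2$.

For $a<b$, the affine function $q\mapsto\En_q(\ell_a-\ell_b)$ is nonpositive at $a$ and nonnegative at $b$, so it is nondecreasing. It follows that $\ell(u,0)$ is nondecreasing in $u$, that $\ell(u,1)$ is nonincreasing, and that $\Delta_p(u)$ does not decrease as $u$ moves away from $p$. Write $g_u=\ell_p-\ell_u$ for the gain of $u$.

\paragraph{Two facts about cells}
Let $A$ be a $j$-cell with least element $a$ and greatest element $b$. Let $z$ be the point of $[a,b]$ nearest to $p$, and let $h=\max_{u\in[a,b]}g_u-g_z\ge0$. We claim that
\begin{equation}\label{eq:corner}
\En_ph\le p\gamma_j+c .
\end{equation}
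This is trivial if $a=b$. Otherwise $\Gamma_q:=\Gamma_q(a,b)\le q\gamma_j+c$ for all $q$, and there are three cases. If $z=p$, then $\En_ph=\Gamma_p$. If $p<a$, then $\En_ph=\frac pa\Gamma_a$. If $b<p$, then $\En_ph=\frac{1-p}{1-b}\Gamma_b$. Each case gives \eqref{eq:corner}.

Next, let $u,u'\in A$ with $u$ between $p$ and $u'$. Put $Z=\ell_u-\ell_{u'}$ and $\delta=-\En_pZ\ge0$. We claim that
\begin{equation}\label{eq:side}
\norm{Z}_\infty\le3\gamma_j\quad\Longrightarrow\quad\En_pZ^2\le C\gamma_j(\delta+c).
\end{equation}
Let $\delta'=-\En_uZ\ge0$. Since $Z(0)$ and $Z(1)$ have opposite signs, $\delta-\delta'=|p-u|(|Z(0)|+|Z(1)|)$. Lemma~\ref{lem:two} under the distribution $u$ gives $\En_uZ^2\le C\gamma_j(\delta'+c)$. Also $\En_pZ^2-\En_uZ^2\le|p-u|\norm{Z}_\infty^2\le3\gamma_j(\delta-\delta')$. This proves \eqref{eq:side}.

\paragraph{The truncated chain}
Let $j_0=\min\{J,\lceil\log_2(1/p)\rceil\}$. Then $p\gamma_{j_0}\le2c$. If $j_0<J$, then also $p\gamma_j\ge c$ for all $j\ge j_0$.

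Fix a leaf $\omega$. Let $z_j$ be the projection of $p$ onto the convex hull of the cell of its level-$j$ ancestor. We say that this ancestor \emph{straddles} if $z_j=p$. Otherwise $z_j$ belongs to the cell. As $j$ decreases, $z_j$ moves monotonically away from $p$.

For $j_0<j\le J$ define the \emph{link} $X_j=g_{z_{j-1}}-g_{z_j}$. It is nonnegative on one outcome and nonpositive on the other, and $\En_pX_j\le0$. By \eqref{eq:corner}, $\mu_j:=\En_pX_j^+\le2p\gamma_j$. If $\En_pX_j<-p\gamma_j$, we \emph{truncate} the link by raising its negative value until the mean equals $-p\gamma_j$. Let $\hat X_j\ge X_j$ be the resulting link, truncated or not, and let $\delta_j=-\En_p\hat X_j\in[0,p\gamma_j]$. Each outcome has probability at least $p$, and $\En_p\hat X_j^-=\mu_j+\delta_j$. Hence
\begin{equation}\label{eq:link}
\|\hat X_j\|_\infty\le3\gamma_j,\qquad
\En_p\hat X_j^2\le\frac{\mu_j^2+(\mu_j+\delta_j)^2}{p}\le\frac{3\mu_j^2}{p}+2\gamma_j\delta_j .
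\end{equation}
For a truncated link, $\mu_j\le2p\gamma_j=2\delta_j$, and so
\begin{equation}\label{eq:trunc}
\En_p\hat X_j^2\le14\gamma_j\delta_j .
\end{equation}

Set $G_\omega=\sum_{j>j_0}\hat X_j$, so that $D_\omega=\sum_j\delta_j\ge0$. Let $p(y)$ be the probability of outcome $y$. By \eqref{eq:corner} at level $j_0$,
\[
\max_{a\in A_\omega}g_a(y)\le g_{z_{j_0}}(y)+\frac{3c}{p(y)}\le G_\omega(y)+g_{z_J}(y)+\frac{3c}{p(y)} .
\]
The last two terms are the same for all leaves, and their sum has mean at most $6c$. Therefore $L(p)+\En_p\Psi\le\En_pM[G]+6c$. By Lemma~\ref{lem:step}, it remains to check \eqref{eq:pair}.

\paragraph{Comparing two leaves}
Let $\omega,\omega'$ have a common ancestor $v$ of level $m$, and put $D=D_\omega+D_{\omega'}+c$. Their links with $j>m$ coincide, so we may assume $m>j_0$. By \eqref{eq:link}, $\norm{G_\omega-G_{\omega'}}_\infty\le12\gamma_m$.

Consider the links of $\omega$ with $j\le m$. Those with $z_{j-1}=p$ vanish. Those with $z_j\ne p$ join two elements of a $j$-cell on the same side of $p$. By \eqref{eq:side} or \eqref{eq:trunc}, such a link has $L_2(p)$ norm at most $C\sqrt{\gamma_jD}$. Since the $\gamma_j$ are geometric, these norms sum to at most $C\sqrt{\gamma_mD}$.

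At most one link remains, the \emph{exit link}, for which $z_j=p\ne z_{j-1}$. Denote it, after any truncation, by $E$, with $E=0$ if there is none at a level $j\le m$. Define $E'$ in the same way for $\omega'$. We must show that
\begin{equation}\label{eq:exit}
\En_p(E-E')^2\le C\gamma_mD .
\end{equation}
If $v$ does not straddle, then $E=E'=0$. Assume that it does. Call a leaf \emph{plain} if it has an exit link that was not truncated. For a plain leaf $\omega$ we have $E=g_e$ for some $e\in A_v$, with $\norm{g_e}_\infty\le3\gamma_m$ and $\Delta_p(e)\le D_\omega$.

If both leaves are plain, \eqref{eq:exit} follows from Lemma~\ref{lem:two} with $\gamma=6\gamma_m$. If $\omega$ is not plain, then $\En_pE^2\le14\gamma_mD$ by \eqref{eq:trunc}. This settles the case in which neither is plain.

Suppose finally that $\omega$ is not plain and $\omega'$ is plain, with $E'=g_e$. It suffices to bound $\En_pg_e^2$. Let $i\in[j_0,m]$ be the lowest level in this range at which the ancestor of $\omega$ straddles. Either $i=j_0$, or link $i$ of $\omega$ was truncated. In both cases
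\[
p\gamma_i\le2D .
\]
The cell of this ancestor contains a point $u\in A_v$ that equals $p$ or lies on the same side of $p$ as $e$. By \eqref{eq:corner}, $\En_pg_u^+\le2p\gamma_i$. If $e$ is between $p$ and $u$, then $\En_pg_e^+\le2p\gamma_i$ as well.

Otherwise write $g_e=g_u+Z$ with $Z=\ell_u-\ell_e$. By monotonicity, $\norm Z_\infty\le\norm{g_e}_\infty\le3\gamma_m$ and $0\le-\En_pZ\le\Delta_p(e)\le D$. So \eqref{eq:side} gives $\En_pZ^2\le C\gamma_mD$. We have $\En_pZ^+\le\En_pZ^-$, and one of these two numbers equals $p|Z(1)|$. Hence $\En_pZ^+\le\sqrt{p\,\En_pZ^2}$.

In either case $\En_pg_e^+\le2p\gamma_i+\sqrt{Cp\gamma_mD}$. Applying \eqref{eq:link} to the exit link of $\omega'$, we conclude that
\[
\En_pg_e^2\le C\left(p\gamma_i^2+\gamma_mD\right)\le C\gamma_mD .
\]
This proves \eqref{eq:exit}, and hence \eqref{eq:pair} with a universal $B$. The last claim of the theorem follows from $w_n\le\kappa_Tr_n$.
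\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:point}}]
Let $a<b$. A class of point functions shatters no tree of depth two, so both $\cP_n(a,b)$ and $\cP_n(b,a)$ have local complexity $r_n(a,b)$ at horizon $n$.

Fix $q$ with $\Gamma_q\ge0$. Present the instances $1,2,\ldots$ with i.i.d.\ outcomes of mean $q$, and stop at the first $1$ or after $n$ rounds. Some function in $\cP_n(a,b)$ suffers the loss $\min\{\ell_a,\ell_b\}$ on every round. The expected number of rounds is $\sum_{t<n}(1-q)^t\ge1/(q+1/n)$. By Wald's identity, $\Val_n(\cP_n(a,b))\ge\Gamma_q/(q+1/n)$. Symmetrically, $\Val_n(\cP_n(b,a))\ge\Gamma_q/(1-q+1/n)$. Thus $s_n\le\kappa r_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Remark~\ref{rem:fail}}]
Take $a<\theta$ and $b>1-\theta$. Then $\Gamma_\theta=\theta$, so $s_T\ge1/2$. We show that $r_T\le2\theta$. By symmetry let $p\le1/2$, and let $S$ count the ones in $k$ rounds. The expectation in \eqref{eq:r} is $k\min\{p,\theta\}-\En\min\{S,k-S\}$, which is at most $\theta$ for $k\le1$. Let $k\ge2$. If $p\ge1/4$, pairing the rounds gives $\En\min\{S,k-S\}\ge2p(1-p)\lfloor k/2\rfloor\ge k/8\ge k\theta$. If $p<1/4$, then $\En(2S-k)^+\le p/(1-2p)\le2p$, by the inequality $(z-h)^+\le z^2/(4h)$. The expectation is then at most $2p-k(p-\theta)^+\le2\theta$.
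\end{proof}

\begin{lemma}\label{lem:log}
For $0\le a<b\le1$ let $\alpha=b-a$, $\beta=\alpha/\sqrt{\min\{a+b,2-a-b\}}$ and $\tau_n=\min\{1,\beta\sqrt n,\alpha n\}$. Let $\TV_n$ be the total variation distance between $n$ independent coins of mean $a$ and $n$ of mean $b$. Then $\tau_n/C\le\TV_n\le C\tau_n$. For the logarithmic loss and $a,b\in(0,1)$, we also have $\max\{r_n,s_n\}\le C\log(en)\,\tau_n$.
\end{lemma}

\begin{proof}
By symmetry assume $a+b\le1$, so that $\alpha^2/(2b)\le\beta^2\le\alpha^2/b$. A coupling gives $\TV_n\le n\alpha$. The squared Hellinger distance between the two coins is at most $2\beta^2$, which gives $\TV_n\le\beta\sqrt{2n}$.

For the lower bound let $k=\min\{n,\lceil1/(2b)\rceil\}$. The probabilities of seeing a $1$ in $k$ tosses differ by $\theta\ge k\alpha(1-b)^{k-1}\ge k\alpha/2$. This suffices if $k=n$. Otherwise, mixing the indicator of this event with an independent coin turns each group of $k$ tosses into a coin of mean $\frac12\pm\frac\theta4$. The majority of $\lfloor n/k\rfloor$ such coins has advantage at least $\min\{1,\theta\sqrt{n/k}\}/C\ge\min\{1,\beta\sqrt n\}/C$.

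By Jensen's inequality, the expectation in \eqref{eq:r} is at most the logarithm of the sum, over outcome sequences, of the larger of the two likelihoods. So $r_n\le\log(1+\TV_n)\le C\tau_n$.

To bound $s_n$, put $q_0=b/(1+\alpha)\in[b/2,1/2]$ and $\tilde q=\min\{q,1-q\}$. A direct calculation gives
\[
\Gamma_q=\log(1+\alpha)-\mathrm{KL}(q\,\|\,q_0).
\]
Thus $s_n\le n\alpha$. Also $\Gamma_q\le L(q)\le\tilde q\log(e/\tilde q)$, which gives $s_n\le\log(en)$. If $\alpha\ge b/16$, then $\min\{1,n\alpha\}\le\sqrt{n\alpha}\le C\beta\sqrt n$, and we are done. Otherwise $\alpha<q_0/8$. When $\tilde q\le q_0/2$ we have $\mathrm{KL}(q\|q_0)\ge q_0/8$, so $\Gamma_q\le0$. Hence $s_n\le2\alpha/q_0\le4\alpha/b$. Combining this with $s_n\le n\alpha$ gives $s_n\le2\alpha\sqrt{n/b}\le3\beta\sqrt n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:log}}]
For the lower bound, take a tree of depth $d\le T$ as in the definition of $\mathrm{fat}(\alpha,\beta)$, and let $n=\lfloor T/d\rfloor$. Present each node's instance $n$ times. Turn right if the likelihood ratio test on this block favors $b$ over $a$, and left otherwise. The test is increasing in the number of ones. So a coin of mean at least $b$ turns right at least as often as $b$ does, and a coin of mean at most $a$ turns left at least as often as $a$ does.

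To each outcome sequence assign its likelihood under the function that witnesses its path. Summing block by block from the bottom of the tree shows that these likelihoods add up to at least $(1+\min_{\rm nodes}\TV_n)^d$. By convexity the learner may be taken to be deterministic, and its probabilities of the sequences add up to $1$. Some sequence therefore has regret at least
\[
d\log\Big(1+\min_{\rm nodes}\TV_n\Big)\ge\min\{d,\beta\sqrt{dT},\alpha T\}/C,
\]
by Lemma~\ref{lem:log}. If $\mathrm{fat}(\alpha,\beta)>T$, take $d=T$ and $n=1$. Then $\TV_1\ge\alpha$, so the regret is at least $\alpha T/C$.

For the upper bound let $\rho=1/(2T^2)$. Round every value of $\F$ toward $1/2$ onto the grid $\{\rho,2\rho,\ldots,1-\rho\}$, and call the new class $\hat\F$. Values move by at most $\rho$ and losses increase by at most $2\rho$. Theorem~\ref{thm:proper} and Lemma~\ref{lem:log} give
\[
\Val_T(\F)\le1+\Val_T(\hat\F)\le1+C\log^4T\ \Loc_T(\hat\F;\tau).
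\]
Consider a tree of depth $d$ shattered by $\hat\F$, with $nd\le T$. Exchanging subtrees where necessary, we may assume $a^-<a^+$ at each node. If some node has gap at most $4\rho$, then $d\min\tau_n\le4\rho T=2/T$, which contributes at most a constant to the bound. Otherwise replace each pair by $(a^-+\rho,a^+-\rho)$. Both gaps shrink by at most a factor of two, and $\F$ shatters the new tree in the one-sided sense. Let $\alpha$ and $\beta$ be its smallest gaps. Then $d\le\mathrm{fat}(\alpha,\beta)$ and
\[
d\min_{\rm nodes}\tau_n\le2\min\{d,\beta\sqrt{dT},\alpha T\}\le2\,\mathfrak{S}_T. \qedhere
\]
\end{proof}

\end{document}
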